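# THE SQUARE ROOT LAW FOR HAZARD RATE ESTIMATION WITHOUT CLIPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feasible, unclipped square root law estimator of a hazard rate at a point $x$, for complete or right-censored data. The hazard rate and the probability of being at risk are assumed positive and four times continuously differentiable only near $[x-r,x+r]$. The kernels have compact support, and the main kernel is smooth and positive inside its support. The pilot bandwidth $g$ and main bandwidth $h$ are nonrandom, with $g\to0$, $ng/\log n\to\infty$, $h^2\log n\to0$ and $nh\to\infty$. For a unimodal, nonuniform pilot kernel $P$, the mean square error is $O(n^{-8/9})$ in every such model if and only if $h\asymp n^{-1/9}$, $g\asymp n^{-7/9}$ and $\limsup ngh^2\le P(0)r^2$. For the uniform pilot kernel the middle condition is dropped. If the last condition fails, as it does for the customary bandwidths, no exponent above $4/5$ holds in every model. Given positive lower and upper bounds for the hazard rate on an interval, we also construct a nonnegative estimator with no pilot which reproduces a kernel estimator of any prescribed even order inside that interval, up to $O_p(\log n/(nh))$.

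*Key words and phrases.* Censoring, clipping, hazard rate, mean square error, pilot bandwidth, square root law.

## 1. Introduction.

Let $T_1,\dots,T_n$ be independent lifetimes with hazard rate $\lambda$, and let $C_1,\dots,C_n$ be i.i.d. censoring times, possibly infinite, independent of the lifetimes. We observe $X_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$, and call $X_i$ a failure if $\delta_i=1$. Put $Y(u)=\#\{i:X_i\ge u\}$ and $y(u)=\Pr(X_1\ge u)$. For a kernel $P$ write $P_g=g^{-1}P(\cdot/g)$. The fixed bandwidth estimator, which goes back to Watson and Leadbetter (1964), is

$$\hat\lambda(u|g)=\sum_{i:\delta_i=1}\frac{P_g(u-X_i)}{Y(X_i)}.\tag{1}$$

Using (1) as a pilot in the square root law of Abramson (1982) gives the nonnegative estimator

$$\hat\lambda_n(x)=\sum_{i:\delta_i=1}\frac{K_{b_i}(x-X_i)}{Y(X_i)},\qquad b_i=h\,\hat\lambda(X_i|g)^{-1/2}.\tag{2}$$

For complete data and $P=K$ this is the adaptive estimator of Bagkavos and Patil (2009), whose $h_1,h_2$ are our $g,h$. Following Hall and Marron (1988), they derived the mean square error (MSE) rate $n^{-8/9}$ for the *ideal* version, in which $\lambda$ replaces the pilot, with $\lambda$ bounded away from zero on an interval $(0,T)$. For (2) itself they gave an expansion in probability, for pilot bandwidths larger than $n^{-2/5}$.

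The obstacle to an MSE result for (2) is that a failure in a region of low hazard receives a large bandwidth and can affect the estimate far away. Terrell and Scott (1992) found this effect for the ideal density estimator. Later theory removes it by modifying the estimator, through clipping of the bandwidths (McKay (1993)) or truncation of the sum (Hall, Hu and Marron (1995)).

We show that no modification is needed. Each failure contributes to its own pilot value, so $b_i^2\le ngh^2/P(0)$, and a small enough $g$ makes (2) local. Such a pilot is very noisy. However, its noise enters the bias only at order $h^2/(ng)$, and for the uniform pilot kernel that term disappears.

Section 2 gives an $L^2$ expansion of (2) when $\lambda$ and $y$ are positive and $C^4$ near $x$, under conditions A.1–A.3 on the kernels and the nonrandom bandwidths. Within that setting, Section 3 determines exactly which bandwidths give MSE $O(n^{-8/9})$, for a class of pilot kernels containing the unimodal ones. This is our main result. Section 4 dispenses with the pilot when bounds on $\lambda$ are known, and Section 5 gives examples.

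The closest earlier results concern densities. Giné and Sang (2010, 2013) obtained almost sure uniform rates for the truncated and clipped estimators. Nakarmi and Sang (2018) obtained the bias and a central limit theorem for the clipped estimator when $h\asymp n^{-1/9}$ and $n^{-5/9}\log n\ll g\ll n^{-1/9}$. In all these papers $ngh^2\to\infty$, a regime in which we show that local assumptions do not suffice for (2). Our results are pointwise and use a smoother kernel than theirs. Nielsen (2003) applied the square root law to counting processes, and Hall (1993) found that heavy undersmoothing of pilots can be optimal in a different local smoothing problem. To our knowledge, the bias term $h^2/(ng)$, its cancellation, and the exact conditions for the unclipped estimator are new.

## 2. The feasible estimator and mean square error analysis.

We use the following conditions.

**A.1** $K\in C^5(\mathbb R)$ is a symmetric probability density, positive on $(-1,1)$ and zero elsewhere.

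**A.2** $P$ is a bounded symmetric probability density, zero outside $[-1,1]$, and continuous and positive at $0$.

**A.3** $g$ and $h$ are nonrandom, $g\to0$, $ng/\log n\to\infty$, $h^2\log n\to0$ and $nh\to\infty$.

We call $P$ *uniform* if $P=\frac12 1_{[-1,1]}$; a uniform density on a shorter interval reduces to this by rescaling $g$. Fix $0<r<x$ and put $I=[x-r,x+r]$. A *model* is a pair of lifetime and censoring distributions. We consider two classes.

- $\mathcal L$ consists of the models in which $\lambda$ and $y$ are positive and $C^4$ on a neighbourhood of $I$.
- $\mathcal G$ consists of the models in $\mathcal L$ for which $\inf\{(1+u)^2\lambda(u):u\ge0,\ y(u)>0\}>0$.

For complete data, smoothness of $y$ follows from that of $\lambda$. Failures have subdensity $q=\lambda y$. Write

$$m=ng,\quad \mu_j=\int z^jK,\quad \nu=\int z^2P,\quad \Delta=\int P^2-P(0),\quad L(z)=K(z)+zK'(z),$$

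and define

$$\beta_n=\frac{\mu_4}{24}\Big(\frac1\lambda\Big)^{(4)}(x)\,h^4-\frac{\mu_2\nu}{4}\Big(\frac{\lambda''}{\lambda}\Big)''(x)\,g^2h^2+\frac{\mu_2\Delta}{2}\Big(\frac1q\Big)''(x)\,\frac{h^2}{m},\tag{3}$$

$$\sigma_n^2=\frac{\lambda(x)^{3/2}}{nh\,y(x)}\int\Big(K+\tfrac12L*P_\tau\Big)^2,\qquad \tau=\frac{g\lambda(x)^{1/2}}{h}.\tag{4}$$

Finally put

$$\varepsilon_n=h^4+g^2h^2+\frac{h^2}{m}+(nh)^{-1/2},$$

*with the term $h^2/m$ omitted if $P$ is uniform*. Let $R_n\ge0$ be the part of the sum (2) that comes from failures outside $I$.

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A probability, or an event with that probability, is *negligible* if it is $O(n^{-a})$ for every $a$. Positive constants $c,C$ may depend on the model, and $n$ is always taken large.

**Theorem 2.1.** *Under A.1–A.3, in every model of $\mathcal L$,*

$$\hat\lambda_n(x)-\lambda(x)=\beta_n+Z_n+R_n+e_n,\qquad \|e_n\|_2=o(\varepsilon_n).$$

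*Here $Z_n$ is a centred sum of i.i.d. variables, $\operatorname{Var}Z_n\sim\sigma_n^2\asymp(nh)^{-1}$, and $Z_n/\sigma_n\to N(0,1)$ in distribution.*

*Proof.* We first replace $Y$ by its mean, and then treat the mean and the fluctuation of the resulting statistic separately. The two lemmas we use are proved in Appendix A.

*Step 1: reduction.* Let $J$ be a compact interval containing $I$ in its interior, on which $\lambda$ and $y$ are positive and $C^4$. For $u\in I$ set

$$\bar\lambda(u)=\frac1n\sum_{j=1}^n\frac{\delta_jP_g(u-X_j)}{y(X_j)}.$$

Let $\bar\lambda^-$ be this sum with its $n$th term removed, and put

$$\Pi_u=\bar\lambda^-(u)+\frac{P(0)}{m\,y(u)}.$$

Thus $\Pi_u$ is the value of $\bar\lambda(X_n)$ when $X_n$ is a failure at $u$.

Choose a positive $C^\infty$ function $\psi$ on $\mathbb R$ that equals $1$ outside a compact set and satisfies $\psi(p)=p$ on $[\frac12\min_J\lambda,\,2\max_J\lambda]$. Put

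$$\kappa(z,p)=\psi(p)^{1/2}K\big(z\psi(p)^{1/2}\big).$$

There is a $z_0$ such that $\kappa(z,p)=0$ for $|z|\ge z_0$. Let $V=[x-z_0h,x+z_0h]$, $z_i=(x-X_i)/h$, and

$$\bar N=\frac1{nh}\sum_{i:X_i\in V}\frac{\delta_i}{y(X_i)}\,\kappa\big(z_i,\bar\lambda(X_i)\big).$$

Let $D=\sup_J|Y/(ny)-1|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|D\|_4=O(n^{-1/2})$ and $\{D>1/4\}$ is negligible. When $D\le1/4$, we have $|\hat\lambda(X_i|g)/\bar\lambda(X_i)-1|\le 4D/3$ at every failure in $I$. By Lemma A.1, outside a negligible event both pilots lie where $\psi$ is the identity, and so

$$|\hat\lambda_n(x)-R_n-\bar N|\le \frac{CD}{nh}\sum_i\delta_i1_V(X_i).$$

The last sum has $L^4$ norm $O(nh)$. Also $\hat\lambda_n(x)$, $R_n$ and $\bar N$ never exceed $Cn^3$. Hence

$$\|\hat\lambda_n(x)-R_n-\bar N\|_2=O(n^{-1/2})=o(\varepsilon_n).\tag{5}$$

*Step 2: the mean.* With $H_n(z,u)=\lambda(u)\,\mathbb E\kappa(z,\Pi_u)$, exchangeability gives

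$$\mathbb E\bar N=\int_{-z_0}^{z_0}H_n(z,x-hz)\,dz.$$

By Lemma A.2(i), $H_n(z,\cdot)\to\lambda\,\kappa(z,\lambda)$ in $C^4(I)$, uniformly in $z$. The fourth order Taylor expansion in the second argument therefore has remainder $o(h^4)$, uniformly in $z$. The odd moments of $\kappa(\cdot,p)$ vanish, and its even moments are $\mu_j\psi(p)^{-j/2}$. As in the bias calculation of Hall (1990) for deterministic bandwidths, we obtain

$$\mathbb E\bar N=\lambda(x)+\frac{\mu_2h^2}{2}a_n''(x)+\frac{\mu_4h^4}{24}\Big(\frac1\lambda\Big)^{(4)}(x)+o(h^4),\qquad a_n(u)=\lambda(u)\,\mathbb E\frac1{\psi(\Pi_u)}.$$

Lemma A.2(ii) with $\phi=1/\psi$ gives, in $C^2(I)$,

$$a_n=1-\frac{\nu g^2}{2}\frac{\lambda''}{\lambda}+\frac{\Delta}{mq}+o(g^2+m^{-1}).$$

For nonuniform $P$ this proves

$$\mathbb E\bar N=\lambda(x)+\beta_n+o(\varepsilon_n).\tag{6}$$

Now let $P$ be uniform, so that $\Delta=0$. For those $n$ with $g\ge n^{-1/2}$ we have $h^2/m=o((nh)^{-1/2})$, and (6) follows again. For the remaining $n$, uniformly in $u\in I$,

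$$\Pi_u=\frac{1+B}{2my(u)}\,(1+O(g)),\qquad B\sim\mathrm{Bin}(n-1,p),\quad p=2gq(u)(1+O(g)),$$

with deterministic error bounds. The identity

$$\mathbb E\frac1{1+B}=\frac{1-(1-p)^n}{np}$$

yields $\lambda(u)\mathbb E\Pi_u^{-1}=1+O(g+e^{-cm})$. By Lemma A.1, $1/\psi(\Pi_u)$ and $1/\Pi_u$ differ only with negligible probability, and then by at most $Cm$. Thus $\sup_I|a_n-1|=O(n^{-1/2})$.

By Lemma A.2(i), $a_n$ is bounded in $C^4(I)$. A central second difference with step $s=n^{-1/8}$ gives

$$|a_n''(x)|\le4s^{-2}\sup_I|a_n-1|+Cs^2=O(n^{-1/4}).$$

Now $h^2n^{-1/4}=h^{1/4}\{h^4(nh)^{-1/2}\}^{1/2}=o(\varepsilon_n)$ and $g^2h^2\le h^2/n=o(\varepsilon_n)$. So (6) holds in all cases.

*Step 3: the fluctuation.* Define functions supported in $V$ by

$$f_0(v)=\frac1h\kappa\Big(\frac{x-v}h,\lambda(v)\Big),\qquad f_1(v)=\frac1h\partial_p\kappa\Big(\frac{x-v}h,\lambda(v)\Big),\qquad f_2=\frac{1_V}{h}.$$

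Put

$$w=f_0+P_g*(\lambda f_1),\qquad \zeta_i=\frac{\delta_iw(X_i)}{y(X_i)},\qquad Z_n=\frac1n\sum_i(\zeta_i-\mathbb E\zeta_i).$$

The Efron–Stein inequality (Boucheron, Lugosi and Massart (2013), Theorem 3.1) states that a square integrable function $F$ of independent observations satisfies $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$, whenever $F_i$ does not depend on the $i$th observation. Take $F=\bar N-n^{-1}\sum\zeta_i$. Obtain $F_i$ by deleting observation $i$ from every sum, keeping all normalising constants.

Then $F-F_n=\delta_n\xi(X_n)/(ny(X_n))$, where the function $\xi$ depends only on the first $n-1$ observations and vanishes outside $I$. To describe it, let

$$S_f(u)=\frac1n\sum_{i<n}\frac{\delta_if(X_i)P_g(X_i-u)}{y(X_i)},$$

and let $\omega$ be the maximum of $|\bar\lambda^-(X_i)-\lambda(X_i)|$ over failures $X_i\in I$ with $i<n$. A new failure at $u$ raises the pilot at $X_i$ by $P_g(X_i-u)/(ny(u))\le C/m$. The mean value theorem gives

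$$\xi(u)=\Big\{\frac1h\kappa\Big(\frac{x-u}h,\Pi_u\Big)-f_0(u)\Big\}+\big\{S_{f_1}(u)-P_g*(\lambda f_1)(u)\big\}+O(\omega+m^{-1})S_{f_2}(u).\tag{7}$$

The first term is at most $Cf_2(u)|\Pi_u-\lambda(u)|$ in absolute value. For $f=f_1,f_2$ we have $\int f^2=O(1/h)$ and $\mathbb ES_f=(1-n^{-1})P_g*(\lambda f)$, so

$$\int(\mathbb ES_f)^2\le\frac Ch,\qquad \int\operatorname{Var}S_f\le\frac Cn\int f^2\int P_g^2\le\frac C{mh}.$$

By Lemma A.1, $\sup_I\mathbb E(\Pi_u-\lambda(u))^2\to0$, and $\omega\le\eta_n+C/m\to0$ outside a negligible event. All variables in (7) are bounded by a power of $n$. It follows that $\int\mathbb E\xi^2=o(1/h)$, and hence

$$\operatorname{Var}(\bar N-Z_n)\le\frac1n\int_I\mathbb E\xi(u)^2\,\frac{\lambda(u)}{y(u)}\,du=o\Big(\frac1{nh}\Big).\tag{8}$$

Relations (5), (6) and (8) give the expansion.

*Step 4: the law of $Z_n$.* Write $\ell=\lambda(x)^{1/2}$ and note that $\lambda(x)\partial_p\kappa(z,\lambda(x))=\frac12\ell L(\ell z)$. Convolution with a probability density is a contraction in $L^2$. Therefore

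$$hw(x-hz)-\ell\,(K+\tfrac12L*P_\tau)(\ell z)\to0\quad\text{in }L^2(dz).$$

The integral in (4) is bounded above uniformly in $\tau$. It is also bounded below: since $\int K=1$ and $\int L=0$, the Fourier transform of $K+\frac12L*P_\tau$ has modulus at least $1/2$ on a fixed neighbourhood of $0$. The support of $w$ shrinks to $x$ and $\mathbb E\zeta_1=O(1)$, so $\operatorname{Var}Z_n\sim\sigma_n^2$. The summands of $Z_n$ are $O(1/(nh))=o(\sigma_n)$, and Lindeberg's theorem applies. □

The next theorem decides when the remote failures matter.

**Theorem 2.2.** *Assume A.1–A.3 and let the model belong to $\mathcal L$.*

*(i) If $\limsup ngh^2\le P(0)r^2$, then $\|R_n\|_2=O(n^{-a})$ for every $a$.*

*(ii) The same conclusion holds, without this condition, if the model belongs to $\mathcal G$.*

*(iii) Suppose there is no censoring. Let $u_0\ge0$ lie outside $I$, with $y(u_0)>0$ and $\lambda(u_0+s)\asymp s^\alpha$ as $s\downarrow0$, for some $\alpha>0$. If $g=o(h^{2/\alpha})$ and*

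$$\liminf ngh^2\,y(u_0)>P(0)(x-u_0)^2,$$

*then $\mathbb ER_n\ge ch^{2+2/\alpha}$.*

We shall use a standard fact about counting processes; see Andersen, Borgan, Gill and Keiding (1993), Chapter II. The process $N$ counting the failures has intensity $Y\lambda$. For bounded predictable $H$,

$$\exp\Big\{\int_0^tH\,dN-\int_0^t(e^H-1)Y\lambda\,du\Big\}\tag{9}$$

is a nonnegative local martingale starting at $1$, and hence a supermartingale.

*Proof.* Since $R_n\le Cn^3$, for (i) and (ii) it suffices to show that $\{R_n\neq0\}$ is negligible.

(i) The model satisfies the conditions of $\mathcal L$ for some radius $r'>r$. We always have $\hat\lambda(X_i|g)\ge P(0)/m$, so eventually every $b_i$ is less than $r'$. Failures further than $r'$ from $x$ therefore contribute nothing. Step 1 above, applied with $r'$, shows that outside a negligible event all other failures have $b_i\le Ch<r$.

(ii) Condition on $X_n$ being a failure at $u\notin I$, and put $d=|x-u|$. This failure contributes only if

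$$\hat\lambda(u|g)\le h^2/d^2.\tag{10}$$

By a union bound it is enough to show that (10) has negligible probability, uniformly over $u$ with $y(u)>0$. Choose $p_0,v_0>0$ with $P\ge p_0$ on $[-v_0,v_0]$, and put $s=v_0g$.

If $u<x-r$, then $q\ge c$ on $[u,u+s]$. By Chernoff's bound this interval contains at least $cm$ failures, except with probability $e^{-cm}$. The pilot is then bounded away from zero, and (10) fails.

If $u>x+r$, let $N^-$ and $Y^-$ refer to the first $n-1$ observations, so that $Y=Y^-+1$ on $[0,u]$. Put $k=P(0)d^2/(gh^2)$, which exceeds $2$ for large $n$. Inequality (10) implies both

$$Y(u)\ge k\qquad\text{and}\qquad k\int_{u-s}^u\frac{dN^-}{Y}\le\frac{P(0)}{p_0}.$$

Apply (9) to $N^-$, with $H=-k/Y$ on $(u-s,u]$ and $H=0$ elsewhere. When $Y(u)\ge k$, we have $(1-e^H)Y^-\ge k/4$ on this interval. Moreover

$$k\int_{u-s}^u\lambda\ge \frac{c\,d^2}{h^2(1+u)^2}\ge\frac{c'}{h^2}.$$

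Markov's inequality bounds the probability of (10) by $\exp\{P(0)/p_0-c'/(4h^2)\}$. This is negligible by A.3.

(iii) Put $d=|x-u_0|$ and $M=mh^2y(u_0)$. Choose $\eta>0$ so that eventually $P(0)/M\le(1-2\eta)/d^2$. For a small fixed $\theta>0$ let

$$U=[u_0+\theta h^{2/\alpha},\,u_0+2\theta h^{2/\alpha}].$$

Within distance $g$ of $U$ we have $\lambda\asymp\theta^\alpha h^2$, with constants independent of $\theta$.

Condition on $X_n=u\in U$. With probability tending to one, uniformly in $u$, we have $Y/n=y(u_0)+o(1)$ on $[u-g,u+g]$. In that case

$$b_n^{-2}=(1+o(1))\frac{P(0)+S}{M},\qquad S=\sum_{j<n}P\Big(\frac{u-X_j}g\Big).$$

Here $\mathbb ES\asymp\theta^\alpha M$ and $\operatorname{Var}S\le(\sup P)\,\mathbb ES$. Fix $\theta$ so that $8\,\mathbb ES/M\le\eta/d^2$. By Markov's inequality, $S/M\le\eta/d^2$ with probability at least $7/8$.

For a lower bound there are two cases. If $\mathbb ES\le32\sup P$, then $P(0)\ge c\,\mathbb ES$. Otherwise Chebyshev's inequality gives $S\ge\mathbb ES/2$ with probability at least $7/8$. Altogether, with probability at least $1/2$,

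$$c\le b_n^{-2}\le(1-\eta/2)/d^2,$$

and then $K_{b_n}(x-u)\ge c$ by A.1. Since $Y\le n$, we obtain $\mathbb ER_n\ge c\int_Uq\ge c'h^{2+2/\alpha}$. □

**Remark 2.1.** The ideal estimator has $b_n^{-2}\asymp\theta^\alpha$ on $U$, so its remote part obeys the same lower bound. Its local part has mean $\lambda(x)+O(h^4)$ when $h\asymp n^{-1/9}$. A double zero of $\lambda$ outside $I$, even beyond $T$, thus produces a bias of order at least $h^3$. Theorem 2.1 of Bagkavos and Patil (2009) therefore needs some condition on $\lambda$ outside $(0,T)$. This is the hazard rate form of the phenomenon of Terrell and Scott (1992).

## 3. Choice of the bandwidths.

Write $\mathrm{MSE}=\mathbb E\{\hat\lambda_n(x)-\lambda(x)\}^2$ and consider three conditions.

**B.1** $h\asymp n^{-1/9}$ and $g=O(n^{-1/9})$.

**B.2** Either $P$ is uniform or $\liminf n^{7/9}g>0$.

**B.3** $\limsup ngh^2\le P(0)r^2$.

**Theorem 3.1.** *Assume A.1–A.3, and suppose that $\Delta\ne0$ or that $P$ is uniform.*

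*(a) $\mathrm{MSE}=O(n^{-8/9})$ in every model of $\mathcal G$ if and only if B.1 and B.2 hold.*

*(b) $\mathrm{MSE}=O(n^{-8/9})$ in every model of $\mathcal L$ if and only if B.1, B.2 and B.3 hold.*

*(c) If B.3 fails, then for every $\gamma>4/5$ there is an uncensored model in $\mathcal L$ for which $\mathrm{MSE}$ is not $O(n^{-\gamma})$.*

*Under the conditions in (a) or (b), in every model of the corresponding class,*

$$\mathrm{MSE}=\beta_n^2+\sigma_n^2+o(n^{-8/9}),\qquad \frac{\hat\lambda_n(x)-\lambda(x)-\beta_n}{\sigma_n}\xrightarrow{d}N(0,1).$$

*Proof.* Conditions B.1 and B.2 together are equivalent to $\varepsilon_n=O(n^{-4/9})$. Sufficiency in (a) and (b), and the last display, follow from Theorem 2.1 and Theorem 2.2(i), (ii).

For necessity, consider the three uncensored models of $\mathcal G$ with hazard rates

$$1,\qquad 1+(u-x)^2+(u-x)^4,\qquad 1+(u-x)^4.$$

At $x$, their vectors $\big((1/\lambda)^{(4)},(\lambda''/\lambda)'',(1/q)''\big)$ are

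$$(0,0,e^x),\qquad(0,20,*),\qquad(-24,24,*).$$

These are linearly independent whatever the starred entries are. By (3), the largest of the three values of $|\beta_n|$ is at least $c(h^4+g^2h^2+|\Delta|h^2/m)$. In each of these models,

$$\mathrm{MSE}^{1/2}=(\beta_n^2+\sigma_n^2)^{1/2}+o(\varepsilon_n).$$

The largest of the three mean square errors is therefore at least $c\varepsilon_n^2$. This proves that B.1 and B.2 are necessary in both (a) and (b).

It remains to prove (c), which also gives the necessity of B.3. Suppose that $\mathrm{MSE}=O(n^{-\gamma})$ in every uncensored model of $\mathcal L$, and write $\gamma/2=2/5+\eta$ with $\eta>0$. The preceding paragraph gives $\varepsilon_n=O(n^{-2/5-\eta})$. In particular $h\ge cn^{-1/5}$ and $g=O(n^{-\eta/2})$. Choose $\alpha$ with $2/(5\alpha)<\eta/2$, so that $g=o(h^{2/\alpha})$.

Since B.3 fails, there is a $u_0\in(0,x-r)$ such that $\liminf ngh^2>P(0)(x-u_0)^2$ along a subsequence. The uncensored model $\lambda(u)=(u-u_0)_+^\alpha$ belongs to $\mathcal L$ and has $y(u_0)=1$. Along the subsequence, Theorems 2.1 and 2.2(iii) give

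$$\mathbb E\hat\lambda_n(x)-\lambda(x)\ge ch^{2+2/\alpha}-O(\varepsilon_n)\ge c'n^{-2/5-\eta/2}.$$

This contradicts $\mathrm{MSE}=O(n^{-4/5-2\eta})$. □

**Corollary 3.1.** *Let $K$ satisfy A.1, let $P$ be uniform, and take $g=(\log n)^2/n$ and $h=cn^{-1/9}$. At every $x>0$ near which $\lambda$ and $y$ are positive and $C^4$,*

$$n^{8/9}\,\mathrm{MSE}\to c^8\Big\{\frac{\mu_4}{24}\Big(\frac1\lambda\Big)^{(4)}(x)\Big\}^2+\frac{\lambda(x)^{3/2}}{c\,y(x)}\int\Big(K+\frac L2\Big)^2.$$

*Proof.* Conditions A.3 and B.1–B.3 hold for every $r>0$. Also $\Delta=0$, $g/h\to0$ and $L*P_\tau\to L$ in $L^2$. □

**Remark 3.1.** For unimodal $P$ we have $\Delta=\int P\{P-P(0)\}\le0$, with equality only for a uniform density on an interval. For every other unimodal pilot kernel, B.1–B.3 force $g\asymp n^{-7/9}$ and $\liminf ngh^2>0$. Hence the uniform kernel is the only unimodal pilot kernel for which one pair of bandwidth sequences satisfying A.3 serves every $r$.

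**Remark 3.2.** For complete data, the variance in Corollary 3.1 is the one implied by Theorem 3.2 of Bagkavos and Patil (2009). Thus a pilot based on about $(\log n)^2$ observations costs nothing to first order, compared with one based on about $n^{4/5}$.

## 4. Estimation without a pilot.

If bounds on $\lambda$ are known, the bandwidths can be assigned in one pass through the data. In this section $K$ satisfies A.1, and no smoothness is required of the censoring distribution. Write $I=[t_0,t_1]$. Assume that $y(t_1)\ge y_0>0$, and that $0<\lambda_0\le\lambda\le\lambda_1$ on $I$ for known constants $\lambda_0,\lambda_1$.

Fix an integer $k\ge1$ and put $\gamma=\lambda_0/(2k+2)$. For $\rho>1$ and $0\le j\le k$ let

$$a_j=\rho^j,\qquad w_j=\prod_{l\ne j}\frac{a_l^2}{a_l^2-a_j^2}.$$

By Lagrange interpolation, $\sum_j w_j=1$ and $\sum_jw_ja_j^{2l}=0$ for $1\le l\le k$. So $W=\sum_jw_jK_{a_j}$ is a signed kernel whose moments of orders $1,\dots,2k+1$ vanish, as in the extrapolation method of Schucany and Sommers (1977). Let $\hat\lambda_W(u|h)$ be (1) with kernel $W$ and bandwidth $h$.

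For $j\ge1$, $w_j\to0$ as $\rho\to\infty$. Fix $\rho$ so that $\lambda_1\sum_{j\ge1}|w_j|\le\gamma$. Put $c_0=-2k\gamma$, and $c_j=2\gamma$ for $j\ge1$. Then

$$\sum_jc_j=0,\qquad w_j\lambda+c_j\ge\gamma\quad\text{on }I,\quad 0\le j\le k.\tag{11}$$

For $t\in I$ define

$$\hat\Lambda(t)=\sum_{t_0<X_i\le t}\frac{\delta_i}{Y(X_i)},\qquad G_j(t)=w_j\hat\Lambda(t)+c_j(t-t_0).$$

Label the failures in $(t_0,t_1]$ in increasing order, and let $\hat\Lambda_j$ be the part of $\hat\Lambda$ that carries label $j$. A failure at $t$ receives the least $j$ that maximises $G_j(t)-\hat\Lambda_j(t-)$. All other failures receive label $0$. Rules that serve the largest deficit are familiar from apportionment; compare Tijdeman (1980). With $j(i)$ the label of $X_i$, define the nonnegative estimator

$$\lambda^*(u|h)=\sum_{i:\delta_i=1}\frac{K_{ha_{j(i)}}(u-X_i)}{Y(X_i)}.$$

**Theorem 4.1.** *Under the assumptions of this section there is a random variable $M_n$, with $\|M_n\|_p=O(\log n/n)$ for every finite $p$, such that*

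$$|\lambda^*(u|h)-\hat\lambda_W(u|h)|\le M_n/h$$

*simultaneously for all $u$ and $h>0$ with $[u-a_kh,u+a_kh]\subset(t_0,t_1)$. If also $\lambda$ has Hölder smoothness $0<s\le2k+2$ on $I$ and $h\asymp n^{-1/(2s+1)}$, then $\lambda^*(x|h)$ has mean square error $O(n^{-2s/(2s+1)})$.*

*Proof.* Put $D_j=G_j-\hat\Lambda_j$, so that $\sum_jD_j=0$. Let $\mu$ be the largest jump of $\hat\Lambda$, and let

$$\Gamma=\max_j\ \sup_{t_0\le v\le t\le t_1}\{G_j(v)-G_j(t)\}.$$

At a failure $t$, the numbers $G_j(t)-\hat\Lambda_j(t-)$ have a positive sum. The chosen label therefore has $D_j(t)\ge-\mu$.

For arbitrary $t$ and $j$, let $v\le t$ be the last time at which label $j$ was used, or $t_0$ if there is none. Then

$$D_j(t)=D_j(v)+G_j(t)-G_j(v)\ge-\mu-\Gamma.$$

Since the $D_j$ sum to zero, $|D_j|\le k(\mu+\Gamma)$. Because $\sum c_j=0$,

$$\hat\lambda_W(u|h)-\lambda^*(u|h)=\sum_j\int K_{ha_j}(u-t)\,dD_j(t).$$

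Integration by parts gives the stated inequality with $M_n=k(k+1)(\mu+\Gamma)\int|K'|$.

To bound $M_n$, let $\Omega=\{Y(t_1)\ge ny_0/2\}$. Its complement has probability at most $e^{-cn}$, and $M_n\le Cn$ always. On $\Omega$ we have $\mu\le C/n$.

Fix $j$ and a stopping time $v$ with values in $I$. Apply (9) with

$$H=-\theta n\,w_jY^{-1}1\{Y\ge ny_0/2\}$$

on $(v,t_1]$ and $H=0$ elsewhere. For a small constant $\theta>0$ we have $|H|\le1$. The bound $e^H-1\le H+H^2$ and (11) then give, on $\Omega$,

$$(e^H-1)Y\lambda\le\theta n(\gamma-w_j\lambda)\le\theta nc_j\quad\text{on }(v,t_1].$$

On $\Omega$, the process (9) is thus at least $\exp[\theta n\{G_j(v)-G_j(t)\}]$. The maximal inequality for nonnegative supermartingales yields

$$\Pr\Big(\Omega,\ \sup_{v\le t\le t_1}\{G_j(v)-G_j(t)\}>z\Big)\le e^{-\theta nz}.$$

Each $G_j$ is linear between failures and has jumps of size at most $C\mu$. Up to an error $C\mu$, we may therefore restrict $v$ in the definition of $\Gamma$ to $t_0$ and the ordered failure times. Hence

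$$\Pr(\Omega,\ \Gamma>z+C/n)\le(k+1)(n+1)e^{-\theta nz},$$

which proves the moment bound.

For the last assertion, $\hat\lambda_W(x|h)-\int W_h(x-t)\lambda(t)1\{Y(t)>0\}\,dt$ is a martingale integral with second moment

$$\int W_h(x-t)^2\lambda(t)\,\mathbb E\frac{1\{Y(t)>0\}}{Y(t)}\,dt=O\Big(\frac1{nh}\Big).$$

Removing the indicator from the centring term has an exponentially small effect, and Taylor's theorem gives $\int W_h(x-t)\lambda(t)\,dt=\lambda(x)+O(h^s)$. Finally, $\|M_n\|_2/h=o((nh)^{-1/2})$. □

**Remark 4.1.** For densities, bias of order higher than four was obtained with preliminary estimators by Jones, McKay and Hu (1994), Hössjer (1996) and Giné and Sang (2013). What Theorem 4.1 adds is a pathwise comparison that needs no pilot and holds for all $h$ at once. In particular it holds at any data-driven bandwidth selected for $\hat\lambda_W$, provided the window stays inside $I$.

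## 5. Examples.

We apply Sections 2 and 3 to the two uncensored distributions simulated by Bagkavos and Patil (2009). Let $K$ be unimodal and satisfy A.1, let $h\asymp n^{-1/9}$, and fix $x>0$.

The standard exponential model belongs to $\mathcal G$. The first two terms of (3) vanish, leaving $\beta_n=\mu_2\Delta e^xh^2/(2ng)$. Take $g=(\log n)^2/n$. With $P=K$ the MSE is of exact order $n^{-4/9}(\log n)^{-4}$, while with the uniform pilot kernel it is of order $n^{-8/9}$. The shape of the pilot kernel alone changes the exponent.

The $\chi^2_{12}$ model belongs to $\mathcal L$, and $\lambda(u)\asymp u^5$ at the origin. With $P=K$ and the customary $g\asymp n^{-1/5}$, Theorems 2.1 and 2.2(iii) give a bias of at least $ch^{12/5}$. The MSE is then at least $cn^{-8/15}$, which is worse than the fixed bandwidth rate $n^{-4/5}$. Replacing $g$ by a small multiple of $n^{-7/9}$, or using the pilot of Corollary 3.1, gives $n^{-8/9}$.

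## 6. Conclusions.

Under A.1–A.3 and local smoothness and positivity of $\lambda$ and $y$, the feasible square root law estimator attains mean square error $O(n^{-8/9})$ without clipping or truncation, for complete or censored data. Theorem 3.1 identifies all the bandwidths for which this happens, when the pilot kernel is uniform or has $\Delta\ne0$.

Some questions remain open. Sections 2 and 3 do not cover random bandwidths or the range $ng=O(\log n)$, and Section 4 requires known bounds on the hazard rate. Our rates are asymptotic, and the finite sample behaviour of very small pilot bandwidths has yet to be studied.

## Appendix A. Lemmas.

Both lemmas assume A.2, A.3 and a model in $\mathcal L$.

**Lemma A.1** (Consistency of the pilot at the failures)**.** *We have $\sup_I\mathbb E(\Pi_u-\lambda(u))^2\to0$. There is a sequence $\eta_n\to0$ such that $\sup_I\Pr(|\Pi_u-\lambda(u)|>\eta_n)$ is negligible. Outside a negligible event, $|\bar\lambda(X_i)-\lambda(X_i)|\le\eta_n$ at all failures in $I$.*

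*Proof.* Uniformly on $I$, $\mathbb E\Pi_u=\lambda(u)+O(g+m^{-1})$. The random part of $\Pi_u$ is a sum of independent terms bounded by $C/m$, with total variance at most $C/m$. Take

$$\eta_n=(\log n/m)^{1/4}+C(g+m^{-1}).$$

Bernstein's inequality bounds the probability by $2\exp\{-c(m\log n)^{1/2}\}$, which is negligible. The last assertion follows by conditioning on each failure in turn and taking a union bound. □

**Lemma A.2** (Smoothness of the law of the pilot)**.** *Let $\phi$ be a function on $\mathbb R$ that is constant outside a fixed compact set.*

*(i) If $\phi\in C^5$, then $u\mapsto\mathbb E\phi(\Pi_u)$ converges to $\phi(\lambda)$ in $C^4(I)$, uniformly over such $\phi$ with bounded $C^5$ norm.*

*(ii) If $\phi\in C^\infty$, then in $C^2(I)$*

$$\mathbb E\phi(\Pi_\cdot)=\phi(\lambda)+\phi'(\lambda)\Big\{\frac{\nu g^2\lambda''}2+\frac{P(0)}{my}\Big\}+\phi''(\lambda)\frac{\lambda\int P^2}{2my}+o(g^2+m^{-1}).$$

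*Proof.* Subtracting a constant, we may assume that $\phi$ has compact support. The characteristic function of $\Pi_u$ is

$$\chi_n(t,u)=e^{itP(0)/(my(u))}\Big(1+\frac{A(t,u)}n\Big)^{n-1},$$

where

$$A(t,u)=m\int_{-1}^1\big(e^{itP(v)/(my(u+gv))}-1\big)q(u+gv)\,dv.$$

Fourier inversion gives $\mathbb E\phi(\Pi_u)=(2\pi)^{-1}\int\hat\phi(t)\chi_n(t,u)\,dt$.

Differentiation shows that $|\partial_u^jA|\le C(1+|t|)^j$ for $1\le j\le4$. Also $|1+A/n|\le1$, because $1+A/n$ is a characteristic function. By the chain rule,

$$|\partial_u^j\chi_n(t,u)|\le C(1+|t|)^j,\qquad0\le j\le4.\tag{12}$$

For fixed $t$, in $C^4(I)$, we have $(n-1)\log(1+A/n)=A+O(n^{-1})$ and

$$A=it\int P(v)\lambda(u+gv)\,dv-\frac{t^2}{2m}\int P(v)^2\frac{\lambda}{y}(u+gv)\,dv+O(m^{-2}).\tag{13}$$

Hence $\chi_n(t,\cdot)\to e^{it\lambda}$ in $C^4(I)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|\mathbb E\phi(\Pi_\cdot)-\phi(\lambda)\|_{C^4}^2\le C\|\phi\|_{C^5}^2\int\frac{\|\chi_n(t,\cdot)-e^{it\lambda}\|_{C^4}^2}{(1+|t|)^{10}}\,dt.$$

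This tends to zero by (12) and dominated convergence, which proves (i).

For (ii), put $s_n=g^2+m^{-1}$ and note that $n^{-1}=o(s_n)$. Since $\lambda\in C^4$ and $P$ is symmetric, (13) gives, for fixed $t$ and in $C^2(I)$,

$$\chi_n=e^{it\lambda}\Big[1+it\Big\{\frac{\nu g^2\lambda''}2+\frac{P(0)}{my}\Big\}-\frac{t^2\lambda\int P^2}{2my}\Big]+o(s_n).\tag{14}$$

To integrate (14) against $\hat\phi$ we need a bound valid for all $t$. The function $e^{iz}-1-iz$ and its first two derivatives are bounded by $z^2/2$, $|z|$ and $1$ respectively. Therefore

$$\|A-it\lambda\|_{C^2}\le C(1+t^2)s_n.$$

If $(1+t^2)s_n\le1$, then $\|A\|_{C^2}/n=O(n^{-1/2})$. Expanding the logarithm gives $\chi_n=e^{it\lambda}e^E$ with $\|E\|_{C^2}\le C(1+t^2)s_n$, and consequently

$$\|\chi_n-e^{it\lambda}\|_{C^2}\le C(1+t^2)^2s_n.$$

If $(1+t^2)s_n>1$, the same bound follows from (12). Since $\hat\phi$ decreases faster than any power, dominated convergence applied to (14) proves (ii). □
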